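# Weisfeiler and Leman Take Two Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short counting proof that the Weisfeiler-Leman test, run on the cell encoding of a regular cell complex, is at least as expressive as the cellular Weisfeiler-Leman test. This theorem is due to Jogl, Thiessen, and Gärtner. Earlier arguments match neighbourhoods by nested bijections or reconstruct cellular messages from two rounds of hashing. We observe instead that, under the stable graph colouring, the multiplicity of a cellular message is a neighbour count or a product of two such counts. The same method handles the transformations for tuples and for bags of subgraphs. For bags, we show that the published statement needs a correction concerning the readout, and we prove the corrected statement.

**Keywords:** Colour Refinement · Cell Complexes · Equitable Partitions.

## 1 Introduction

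The Weisfeiler-Leman test (WL) bounds the ability of message passing graph neural networks (GNNs) to tell graphs apart, and suitable GNNs attain this bound [11, 14]. Many stronger architectures pass messages between cells, copies of vertices in subgraphs, or tuples. Jogl, Thiessen, and Gärtner [7] proposed to turn these objects into the vertices of a new graph and to run ordinary message passing on it.

Their main theorem [7, Theorem 1], which first appeared in [6], says that one such transformation, *cell encoding*, retains the expressiveness of cellular WL (CWL) [4]. The obstacle is that a CWL message can carry two colours: that of a neighbouring cell and that of the cell through which it is a neighbour. A WL message carries only one. A proof must therefore show that WL knows which colours occur together.

We settle this with a multiplication. In a stable WL colouring, a vertex of colour $a$ has a fixed number $q(a,b)$ of neighbours of colour $b$. Hence it reaches colour $b$ through colour $d$ in exactly $q(a,d)\,q(d,b)$ ways. For the appropriate dimensions, this is the multiplicity of the CWL message $(b,d)$.

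**Contributions.** We prove the cell encoding theorem in two paragraphs, for finite regular cell complexes of any dimension, with or without features (Section 4). The proof needs no earlier expressiveness result. We then treat the remaining theorems of [7] in the same way. For subgraph bag encoding (Section 5), we recover the guarantee on vertex colours for every policy. The guarantee claimed for the subgraph-wise readout is false in general, and we restore it by adding one vertex per subgraph. Both theorems on δ-k graph transformations follow in full (Section 6).

## 2 Related Work

We first discuss two ways in which the theorem has been proved, and then the origin of our tools.

The first way matches neighbourhoods. Jogl et al. [7] show by induction that the stable WL colour of a cell determines all its CWL colours. We keep this invariant, which is theirs. To maintain it, they choose a bijection between the neighbourhoods of two cells, choose a further bijection for every matched pair of co-boundary cells, and carry the induction hypothesis through both levels. We replace these bijections by one product. It is computed once, before the induction, and does not mention the CWL colours.

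The second way simulates one cellular iteration by two graph iterations. Such a bound appears in the general simulation framework of Jogl et al. [8, Theorem F.1]. Baris [1, Theorem 4.1] proves it on the Hasse graph, with the shortest earlier argument that we know. His induction step decodes two layers of hashes, extracts the neighbours seen through each intermediate cell, pairs them with that cell, and reassembles the messages. Our proof needs neither this decoding and reassembly nor a correspondence between the iterations of the two algorithms. The factor two can still be read off from the count (Section 4.3). Relatedly, Vialle et al. [13, Theorem 2] show that boundary and co-boundary messages suffice for CWL. We use none of these results.

Our tools are classical. The numbers $q(a,b)$ form the quotient matrix of an equitable partition [5, Section 9.3], and WL colours are known to determine counts of labelled walks [9]. The view of upper adjacency as a path across two incidences is also explicit in [1]. Our contribution is to apply the quotient count directly to the cellular update.

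## 3 Background

All graphs and complexes are finite, and $\{\!\{\cdot\}\!\}$ denotes a multiset. A colouring algorithm *distinguishes* two inputs if their colour histograms differ in some iteration. It is *at least as expressive* as another algorithm if it distinguishes all pairs that the other does.

WL starts with the vertex labels $\chi^0$ and computes

$$\chi^{s+1}_v=\bigl(\chi^s_v,\ \{\!\{\chi^s_u \mid u\in\mathcal N(v)\}\!\}\bigr).$$

To compare two graphs, we run WL on their disjoint union until the partition into colour classes stops changing. We call the resulting *stable colouring* $\chi$. A stable colour determines the label of a vertex. Since a further iteration splits no class, all vertices of colour $a$ have the same number $q(a,b)$ of neighbours of colour $b$. Choosing first $v$ and then $w$, we see that a vertex $u$ of colour $a$ starts exactly

$$q(a,d)\,q(d,b) \tag{1}$$

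walks $u,v,w$ with $\chi_v=d$ and $\chi_w=b$. Here $w=u$ is allowed.

## 4 Cell Encoding

We recall CWL and cell encoding, prove the main theorem, and then note some variants.

### 4.1 Cellular Weisfeiler-Leman

Let $X$ be a regular cell complex. Its cells are ordered by inclusion of their closures. We write $\tau\prec\sigma$ if $\tau$ lies strictly below $\sigma$ with no cell in between. The only topological fact we need is the standard one that this order is graded by dimension: $\tau\prec\sigma$ implies $\dim\tau=\dim\sigma-1$ (see [3]).

For any colouring $c$ of the cells, the boundary and upper messages of $\sigma$ are

$$c_{\mathcal B}(\sigma)=\{\!\{c_\tau\mid \tau\prec\sigma\}\!\},\qquad c_\uparrow(\sigma)=\{\!\{(c_\tau,c_\delta)\mid \sigma\prec\delta,\ \tau\prec\delta\}\!\}.$$

The second multiset has one entry for each pair $(\tau,\delta)$. CWL [4], in the form used in [7], takes the cell features as $c^0$, or a constant if there are none. It then computes

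$$c^{t+1}_\sigma=\mathrm{HASH}\bigl(c^t_\sigma,\ c^t_{\mathcal B}(\sigma),\ c^t_\uparrow(\sigma)\bigr) \tag{2}$$

with one injective function HASH shared by all inputs.

### 4.2 Graph Transformation

**Definition 1 (Cell Encoding [7]).** *The graph $G_X$ has one vertex for each cell of $X$, labelled with the dimension and the features of that cell. Cells $\sigma,\tau$ are adjacent if $\sigma\prec\tau$, if $\tau\prec\sigma$, or if $\sigma\prec\delta$ and $\tau\prec\delta$ for some $\delta$.*

Edges of the last kind join cells of equal dimension. Thus $\tau\prec\sigma$ holds exactly when $\tau$ is a neighbour of $\sigma$ whose dimension is one lower.

**Theorem 1 ([7, Theorem 1]).** *If CWL distinguishes two regular cell complexes $X$ and $Y$, then WL distinguishes $G_X$ and $G_Y$.*

*Proof.* Let $\chi$ be the stable colouring of $G_X\sqcup G_Y$. Each of its colours has a dimension. Let $\sigma$ be a cell of colour $a$. Its boundary cells are its neighbours one dimension down, and its upper pairs $(\tau,\delta)$ are the walks $\sigma,\delta,\tau$ that go one dimension up and then one down. So, by (1),

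$$\begin{aligned}
\chi_{\mathcal B}(\sigma)&\text{ consists of } q(a,b) \text{ copies of each } b &&\text{with } \dim b=\dim a-1,\\
\chi_\uparrow(\sigma)&\text{ consists of } q(a,d)\,q(d,b) \text{ copies of each } (b,d) &&\text{with } \dim b=\dim a=\dim d-1.
\end{aligned}$$

Both multisets depend on $a$ alone.

The colouring $c^0$ is a function of $\chi$, because the labels contain the features. If $c^t=f\circ\chi$, then the three arguments in (2) arise from $a$, $\chi_{\mathcal B}(\sigma)$, and $\chi_\uparrow(\sigma)$ by applying $f$ to every colour. So $c^{t+1}_\sigma$ also depends on $a$ alone. Hence every $c^t$ is a function of $\chi$, and equal histograms of $\chi$ give equal histograms of every $c^t$. □

### 4.3 Variants

The proof of Theorem 1 is complete. We record what else the argument gives.

**Other conventions.** If $\tau=\sigma$ is excluded from the upper messages, the factor $q(d,b)$ decreases by one when $b=a$. Co-boundary and lower messages are counted by exchanging up and down, so the theorem also covers the version of CWL with all four adjacencies [4]. Edges within one dimension are never counted and may be omitted.

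**Number of iterations.** Let $q_s(a,b)$ count the neighbours of $\chi^s$-colour $b$ of a vertex of $\chi^{s+1}$-colour $a$. Under the same dimension conditions, a cell of $\chi^{s+2}$-colour $a$ has $q_{s+1}(a,b)$ boundary cells of $\chi^{s+1}$-colour $b$. It has $q_{s+1}(a,d)\,q_s(d,b)$ upper pairs with $\chi^s_\tau=b$ and $\chi^{s+1}_\delta=d$. Later WL colours determine earlier ones, so if $\chi^s$ determines $c^t$, then $\chi^{s+2}$ determines $c^{t+1}$. This recovers the bound of [1, 8] that $\chi^{2t}$ determines $c^t$.

**Other update rules.** The second paragraph of the proof is not specific to cells. Suppose an algorithm colours certain vertices of a transformed graph, called *objects*, which can be recognised by their labels. Suppose its update is $c^{t+1}_x=\mathrm{HASH}(I(c^t,x))$, where $I(c,x)$ collects colours $c_y$ of objects into nested tuples and multisets, in a pattern that does not depend on $c$.

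**Lemma 1.** *Let $\chi$ be the stable colouring of two transformed graphs. If $c^0_x$ and $I(\chi,x)$ depend only on $\chi_x$, then so does every $c^t_x$. In particular, if WL does not distinguish the two graphs, their histograms of $c^t$ agree for all $t$.*

*Proof.* If $c^t=f\circ\chi$ on the objects, then $I(c^t,x)$ arises from $I(\chi,x)$ by applying $f$ to every colour. The first claim follows by induction. The second follows because the objects form a union of colour classes of $\chi$. □

## 5 Subgraph Bag Encoding

We next apply the method to bags of subgraphs. Here the colours of vertices and the final readout must be treated separately.

### 5.1 DSS-WL

A policy $\pi$ assigns to a graph $G$ a finite bag $\pi(G)$ of subgraphs. DSS-WL [2] colours the pairs $(v,S)$ with $S\in\pi(G)$ and $v\in V(S)$. It starts from the vertex features and replaces $c_{v,S}$ by $\mathrm{HASH}(c_{v,S},N_{v,S},C_v,M_v)$, where

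$$\begin{aligned}
N_{v,S}&=\{\!\{c_{u,S}\mid u\in\mathcal N_S(v)\}\!\},\\
C_v&=\{\!\{c_{v,T}\mid T\in\pi(G),\ v\in V(T)\}\!\},\\
M_v&=\{\!\{C_u\mid u\in\mathcal N_G(v)\}\!\}.
\end{aligned}$$

The *flat readout* compares the histograms of all colours $c_{v,S}$. The *nested readout* forms $c_S=\{\!\{c_{v,S}\mid v\in V(S)\}\!\}$ and compares the multisets $\{\!\{c_S\mid S\in\pi(G)\}\!\}$. Both [2] and [7] define DSS-WL with the nested readout.

### 5.2 Graph Transformation

**Definition 2 (Subgraph Bag Encoding [7]).** *The graph $G_\pi$ contains disjoint copies of $G$ and of all $S\in\pi(G)$, with original vertices $v_G$ and subgraph vertices $v_S$. For each $v\in V(G)$, a separator $v'$ is joined to $v_G$ and to every $v_S$. Labels record these three types and the vertex features.*

We also define $G_\pi^+$. It has an additional vertex $p_S$ of a fourth type for each $S\in\pi(G)$, joined to all vertices of the copy of $S$. Adding a vertex per substructure is a standard device [12].

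**Theorem 2.** *Let $\pi$ be any policy.*

1. *The stable WL colour of $v_S$ determines $c^t_{v,S}$ for all $t$. Thus WL on $G_\pi$ is at least as expressive as DSS-WL with the flat readout.*
2. *WL on $G^+_\pi$ is at least as expressive as DSS-WL with the nested readout.*

*Proof Sketch.* (Details in Appendix A.) The colour of $v_S$ determines those of $v'$ and $v_G$. The neighbour counts then give $N_{v,S}$, $C_v$, and $M_v$, so Lemma 1 applies. The neighbour counts of $p_S$ give $c_S$. □

The first part is what the induction in [7, Appendix B] establishes. However, [7, Theorem 2] claims the guarantee for $G_\pi$ and the nested readout, with no restriction on the policy. This does not hold.

**Proposition 1.** *There are an isomorphism-invariant policy $\pi$ and graphs $G,H$ such that DSS-WL with the nested readout distinguishes $G$ and $H$, but WL does not distinguish $G_\pi$ and $H_\pi$.*

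*Proof.* For each connected component, let $\pi$ return the spanning subgraph that keeps only the edges of that component. Let $G$ consist of disjoint cycles of lengths 3 and 5, and let $H$ consist of two disjoint 4-cycles. After one iteration, DSS-WL colours record degrees within subgraphs. The subgraphs of $G$ have 3 and 5 vertices of degree two, whereas those of $H$ have 4 and 4. So the nested readouts differ.

Each of $G_\pi$ and $H_\pi$ has eight vertices in each of the following classes.

| Class | Neighbours |
|---|---|
| original | two originals, one separator |
| separator | one original, one cycle copy, one isolated copy |
| cycle copy | two cycle copies, one separator |
| isolated copy | one separator |

Labels and neighbour counts are constant on each class across both graphs. Hence WL never splits a class, and the histograms always agree. □

## 6 δ-k Graph Transformation

The algorithms δ-k-WL and δ-k-LWL [10] colour $k$-tuples of vertices. The transformations of [7] place a labelled vertex between neighbouring tuples, so a message again travels along a walk with two steps. Appendix B gives the definitions and derives Theorems 3 and 4 of [7] together from (1).

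## 7 Conclusion

Cell encoding retains the expressiveness of CWL because cellular messages are walks of length at most two, and a stable colouring fixes the number of such walks of each colour pattern. Neighbour counts give the guarantees for tuples and for vertices in subgraphs as well. A readout that groups objects needs separate care: as Proposition 1 shows, WL may fail to recover groups that have no vertices of their own.

## References

1. Baris, N.: Hasse refinement and message-passing depth for sheaf-inspired learning. arXiv:2611.34968 (2026)
2. Bevilacqua, B., Frasca, F., Lim, D., Srinivasan, B., Cai, C., Balamurugan, G., Bronstein, M.M., Maron, H.: Equivariant subgraph aggregation networks. In: ICLR (2022)
3. Björner, A.: Posets, regular CW complexes and Bruhat order. European Journal of Combinatorics **5**(1), 7–16 (1984)
4. Bodnar, C., Frasca, F., Otter, N., Wang, Y.G., Liò, P., Montúfar, G., Bronstein, M.: Weisfeiler and Lehman go cellular: CW networks. In: NeurIPS (2021)
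5. Godsil, C., Royle, G.: Algebraic Graph Theory. Springer (2001)
6. Jogl, F., Thiessen, M., Gärtner, T.: Reducing learning on cell complexes to graphs. In: ICLR Workshop on Geometrical and Topological Representation Learning (2022)
7. Jogl, F., Thiessen, M., Gärtner, T.: Weisfeiler and Leman return with graph transformations. TU Wien repository, handle 20.500.12708/175714 (2022)
8. Jogl, F., Thiessen, M., Gärtner, T.: Expressivity-preserving GNN simulation. In: NeurIPS (2023)
9. Kriege, N.M.: Weisfeiler and Leman go walking: Random walk kernels revisited. arXiv:2205.10914 (2022)
10. Morris, C., Rattan, G., Mutzel, P.: Weisfeiler and Leman go sparse: Towards scalable higher-order graph embeddings. In: NeurIPS (2020)
11. Morris, C., Ritzert, M., Fey, M., Hamilton, W., Lenssen, J., Rattan, G., Grohe, M.: Weisfeiler and Leman go neural: Higher-order graph neural networks. In: AAAI (2019)
12. Veličković, P.: Message passing all the way up. arXiv:2202.11097 (2022)
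13. Vialle, A., Einizade, A., Malliaros, F.D., Giraldo, J.H.: Scaling higher-order graph learning with maximal clique complexes. arXiv:2605.31373 (2026)
14. Xu, K., Hu, W., Leskovec, J., Jegelka, S.: How powerful are graph neural networks? In: ICLR (2019)

## A Proof for Subgraph Bag Encoding

*Proof of Theorem 2.* Let $\chi$ be the stable colouring of $G_\pi\sqcup H_\pi$ or of $G^+_\pi\sqcup H^+_\pi$. Each colour has a type. For a colour $e$, let $Q(e)$ be the multiset with $q(e,b)$ copies of each subgraph colour $b$.

A subgraph vertex or original vertex of colour $e$ has exactly one separator neighbour. By stability, the colour of that neighbour depends only on $e$, and we call it $s(e)$. Likewise, a separator of colour $e$ has exactly one original neighbour, whose colour we call $o(e)$.

Let $v_S$ have colour $a$, and evaluate the DSS-WL update on $\chi$. Then

$$N_{v,S}=Q(a),\qquad C_v=Q(s(a)),$$

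and $M_v$ consists of $q\bigl(o(s(a)),e\bigr)$ copies of $Q(s(e))$ for each original colour $e$. All three depend on $a$ alone, as does the initial colour. By Lemma 1, for each $t$ there is a function $f$ with $c^t_{v,S}=f(\chi_{v_S})$ on both inputs, and the first part follows.

In the extended encoding, $c^t_S$ arises from $Q(\chi_{p_S})$ by applying $f$ to every entry. It therefore depends only on the colour of $p_S$. If the histograms of $\chi$ agree, they agree on the vertices $p_S$, and so the nested readouts agree. □

## B δ-k Graph Transformation

### B.1 δ-k-dimensional Weisfeiler-Leman

Let $G$ be a simple graph and let $k\ge1$. Suppose that $x,y\in V(G)^k$ agree outside position $j$, where $x=y$ is allowed. We write $x\sim_{(j,L)}y$ if $x_j$ and $y_j$ are adjacent, and $x\sim_{(j,G)}y$ otherwise. We call the types $r=(j,L)$ *local* and the types $r=(j,G)$ *global*. Each relation $\sim_r$ is symmetric.

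δ-k-WL [10] initially colours a tuple by its labelled isomorphism type. Its update records the old colour of $x$ and, for each type $r$, the multiset $\{\!\{c_y\mid x\sim_r y\}\!\}$. δ-k-LWL does the same with the local types only.

### B.2 Graph Transformation

**Definition 3 ((Local) δ-k Graph Transformation [7]).** *The transformed graph has a vertex for each $k$-tuple, labelled as a tuple and with its isomorphism type. For each ordered triple $(x,y,r)$ with $x\sim_r y$, it has a connector vertex with label $r$ and neighbour set $\{x,y\}$. The local transformation uses the local types only.*

**Theorem 3 ([7, Theorems 3 and 4]).** *WL on the transformed graphs distinguishes every pair that δ-k-WL distinguishes. The same holds for the local transformation and δ-k-LWL.*

*Proof.* Let $\chi$ be the stable colouring of the two transformed graphs. Fix a tuple $x$ of colour $a$ and a type $r$ used by the transformation. Let $n_b$ be the number of tuples $y$ of colour $b$ with $x\sim_r y$. Put $\varepsilon=1$ if $r$ is global and $\varepsilon=0$ otherwise, so that $x\sim_r x$ exactly when $\varepsilon=1$.

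Each $y\ne x$ with $x\sim_r y$ shares two connectors of label $r$ with $x$. In addition, $x$ has $\varepsilon$ such connectors with no other neighbour. Counting walks by (1), and then counting connectors, gives

$$2n_b=\sum_d q(a,d)\,q(d,b)\quad\text{for } b\ne a,\qquad\quad 2\sum_b n_b-\varepsilon=\sum_d q(a,d),$$

where $d$ ranges over the colours with label $r$. The first equation determines every $n_b$ with $b\ne a$ from $a$ and $r$. The second then determines $n_a$. So the update evaluated on $\chi$ depends only on $a$, as does the initial colour, and Lemma 1 applies. □
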